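\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\Dmix}{\mathcal D_{\mathrm{mix}}}
\newcommand{\Dbal}{\mathcal D_{\mathrm{bal}}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Minimax Rates for Joint Logit Flow Matching\\ under Arbitrary Categorical Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
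\maketitle

\begin{abstract}
A generator for mixed tables must reproduce both the mass of each categorical cell and the numerical law inside it. Shen and Shen (2026) bound the resulting discrepancy for a componentwise logit flow. Their bound contains a smoothing bias and an exponent that tends to zero as the number $K$ of cells grows. We determine the minimax rate and attain it with one joint flow and argmax decoding. If the conditional velocities on $\R^p$ are Lipschitz and $\alpha$-H\"older in space, the rate for every vector $\pi^\star$ of cell masses is $\sum_k\pi_k^\star r(n\pi_k^\star)$. Here $r(m)$ is $\sqrt{\log\log m/m}$ for $p=1$, $\log m/\sqrt m$ for $p=2$, and $m^{-(\alpha+1)/(2\alpha+p)}$ for $p\ge3$. The upper and lower bounds match cell by cell, with constants independent of $n$, $K$ and $\pi^\star$. The generator is a truncated least-squares minimizer of the usual Flow Matching loss, constrained only in a thin terminal layer. The analysis bounds probability fluxes across surfaces. It assumes no decoding margin, no Lipschitz bound on the learned field, and no lower bound on the cell masses.
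\end{abstract}

\section{Introduction}

A row of a mixed table is a pair $(X,D)$, where $X\in\R^p$ collects the numerical columns and $D\in\{1,\dots,K\}$ is the joint value of the categorical ones. Its law $P^\star$ is described by the masses $\pi_k^\star=\mathbb P(D=k)$ and the conditional laws $P_k^\star$ of $X$. A few categorical columns already produce many cells, most of them rare. A statistical guarantee should therefore say how the error depends on $K$ and on the whole vector $\pi^\star$.

\citet{shen2026} encode $D$ by logits smoothed with a parameter $\varepsilon$, apply Flow Matching \citep{lipman2023}, and measure fidelity by
\[
\Dmix(P^\star,\widehat P)=TV(\pi^\star,\widehat\pi)+\sum_{k=1}^K\pi_k^\star W_2(P_k^\star,\widehat P_k).
\]
For logit and numerical velocities of H\"older orders $\alpha_Z$ and $\alpha$, their main result (Theorem~6.6) bounds this discrepancy by
\begin{equation}\label{eq:old}
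\varepsilon+C_1n^{-\alpha_Z/(2\alpha_Z+K)}+\sum_{k=1}^K\pi_k^\star C_{2,k}(n\pi_k^\star)^{-\alpha/(2\alpha+p+1)}.
\end{equation}
It concerns separate flows for the label and for each cell, uses randomized decoding, and assumes that the true and learned fields are uniformly Lipschitz. The authors point out three things that it does not cover: the flat joint flow, argmax decoding, and uniformity over rare cells. For these they anticipate conditional-stability assumptions, margin conditions, and lower bounds on the cell masses.

We construct a least-squares estimator for which all three can be handled without such conditions. Its risk is at most $C\sum_k\pi_k^\star r(n\pi_k^\star)$, where, for $m\ge16$,
\begin{equation}\label{eq:rate}
r(m)=\begin{cases}
\sqrt{(\log\log m)/m},&p=1,\\
(\log m)/\sqrt m,&p=2,\\
m^{-(\alpha+1)/(2\alpha+p)},&p\ge3,
\end{cases}
\end{equation}
and $r(m)=r(16)$ for $0\le m<16$. We also show that no estimator does better, for any $\pi^\star$.

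\subsection{Related Work and Positioning}

For a single smooth density bounded below on a cube, the exponent in the last line of \eqref{eq:rate} is due to \citet{nilesweed2022}. Diffusion and flow estimators approach it under several density assumptions \citep{oko2023,fukumizu2024,stephanovitch2025}. \citet{gao2026} attain it in $W_2$ on the cube, up to logarithms, with ReLU networks and a discretized sampler. Their Table~1 also reports a comparable result of Gonz\'alez-Sanz et al.\ for bounded perturbations of a Gaussian. From this literature we borrow the principle that a velocity error matters in proportion to the time for which it acts. \citet{kunkel2025} identify unrestricted empirical Flow Matching with kernel density estimation, which is the starting point of our construction. These results concern one numerical law and have no categorical coordinate.

Conditional generation is studied by \citet{tang2024}, \citet{park2026} and \citet{huang2026}. The last paper assumes H\"older velocities. Like \eqref{eq:old}, its general bound has the regression exponent in all inputs, time included. In these models the covariate is supplied to the sampler. A joint flow must generate the label, and conditioning on a rare generated label can magnify a small joint error.

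For joint flows on mixed rows, \citet{cha2026} bound the Wasserstein error of the embedded row by the excess risk, with a factor exponential in the Lipschitz constant. That bound does not concern the decoded conditional laws. For embedded categorical data, \citet{bhatt2026} analyze cross-entropy training asymptotically, \citet{li2026} prove convergence of a flow to token embeddings, and \citet{abdessaied2026} locate the noise level at which a noisy token can be decoded. We need a finite-sample statement about entire trajectories, conditional on each cell.

\subsection{Joint Dynamics and Probability Flux}

A uniformly Lipschitz field has an injective flow, so it cannot carry a Gaussian onto finitely many code points. Hence the Lipschitz hypothesis on the logit velocity behind \eqref{eq:old} cannot hold up to time one with a Gaussian base. The same is true of the joint velocity. Gronwall's inequality is thus poorly suited to the period in which the label is decided.

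We use a different principle. The probability that a flow meets a space--time surface is at most the absolute flux through that surface. This is related to Rice's formula and was used for Bohmian trajectories by \citet{berndl1995}. For empirical Flow Matching the flux is \emph{linear} in the data, although the flow itself is not. A first crossing bound shows that labels stop changing before time one. A second controls the numerical coordinate, given the label, by an average of independent kernels.

\subsection{Contributions}

\noindent\textit{(1) Joint generation without a margin condition.}
For every sample, the decoded label law is within $n^{-6}$ of the empirical frequencies. The state at which a path enters the terminal layer is controlled conditionally on its label (Theorems~\ref{thm:label} and~\ref{thm:flux}).

\medskip
\noindent\textit{(2) A rate for every cell.}
With $\varepsilon\le e^{-\sqrt{\log n}}$, the joint logit flow has error $O(r(n\pi_k^\star))$ in cell $k$ and categorical error at most $2\sqrt{K/n}$ (Theorem~\ref{thm:main}). The componentwise version has the same guarantees for every $\varepsilon$.

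\medskip
\noindent\textit{(3) Matching lower bounds.}
The rate is optimal for each $\pi^\star$ and in every dimension, including the logarithmic factors for $p\le2$ (Theorem~\ref{thm:lower}). In particular, uniform consistency is possible exactly when $K=o(n)$. The second term of \eqref{eq:old} requires $K=o(\log n)$.

\section{Mathematical Background}

\noindent\textit{Notation.}
We write $\jb x=1+|x|$ and $u=1-t$. The symbol $\gamma$ denotes the standard Gaussian law, or its density, in the relevant dimension. Constants $c,C>0$ depend only on the parameters $(p,\alpha,L)$ below and may change from line to line.

\subsection{Mixed Samples and Categorical Codes}

We observe independent rows $(X_i,D_i)\sim P^\star$, $i\le n$, where $n\ge2$ and all $\pi_k^\star>0$. Let $N_k$ be the number of rows in cell $k$ and $\mathcal O=\{k:N_k>0\}$. If a generator gives cell $k$ no mass, we set $\widehat P_k=\gamma$. The balanced discrepancy $\Dbal$ of \citet{shen2026} is $\Dmix$ with weights $1/K$ on the Wasserstein terms.

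A \emph{code} is a family $z_1,\dots,z_K\in\R^{d_Z}$ with separation $\Delta=\min_{j\ne k}|z_j-z_k|>0$. For $K=1$ put $\Delta=\infty$. The smoothed logit code is
\[
z_k=ae_k\quad(k<K),\qquad z_K=-a(1,\dots,1),\qquad a=\log\{1+K(1-\varepsilon)/\varepsilon\}.
\]
It has $\Delta\ge\sqrt2\log(1/\varepsilon)$, and so does its columnwise version. One-hot and scaled-logit codes have $\Delta\ge\sqrt2$. In each case argmax decoding sends $z_k$ to $k$, which is the only property of the decoder that we use.

\subsection{Flow Matching and Velocity Regularity}

For $t<1$ and $x,w\in\R^d$, put
\[
\kappa_t(x|w)=u^{-d}\gamma\Big(\frac{x-tw}{u}\Big),\qquad U_t(x|w)=\frac{w-x}{u}.
\]
If $W\sim P$ and $\xi\sim\gamma$ are independent, the interpolant $tW+u\xi$ has density and mean velocity
\begin{equation}\label{eq:field}
\rho_t(x)=\int\kappa_t(x|w)\,dP(w),\qquad
v_t(x)=\frac1{\rho_t(x)}\int U_t(x|w)\kappa_t(x|w)\,dP(w).
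\end{equation}
On any interval $[0,T]$ where $v_t$ is uniformly Lipschitz, its flow $\Phi_t$ pushes $\gamma$ to $\rho_t$ \citep[Section~8.1]{ags2008}.

\begin{assumption}[Regular numerical velocities]\label{ass}
Fix $\alpha\ge1$ and $L\ge1$. Each $P_k^\star$ belongs to the class $\mathcal P(\alpha,L)$ of laws on $\R^p$ with finite second moment whose velocity satisfies the following for all $t<1$. First, $|v_t(0)|\le L$ and $\Lip(v_t)\le L$. Second, for every $x_0$ there is a polynomial map $T$ of degree less than $\alpha$ such that
\[
|v_t(x)-T(x)|\le L\jb{x_0}^L|x-x_0|^\alpha\qquad\text{for }|x-x_0|\le1.
\]
\end{assumption}

This is the spatial part of the numerical hypothesis of \citet{shen2026}. We state it on $\R^p$, with a growing H\"older constant, because a Gaussian base is not confined to a bounded domain. The Lipschitz condition alone gives $\alpha=1$, so requiring $\alpha\ge1$ loses nothing. Nondegenerate Gaussian laws have affine velocities and qualify for every $\alpha$. We assume nothing about regularity in time or about the logit velocity.

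\begin{lemma}[Population flow]\label{lem:pop}
Let $P\in\mathcal P(\alpha,L)$. For $t\in[0,1]$ the maps $\Phi_t$ and $\Phi_t^{-1}$ are $e^L$-Lipschitz, and $P=(\Phi_1)_\#\gamma$ has a density $\rho_1$. Moreover:
\begin{enumerate}
\item[(a)] $\jb{\Phi_t^{-1}x}\asymp\jb x$ and $|\Phi_t^{-1}x-\Phi_{t'}^{-1}x|\le C\jb x|t-t'|$;
\item[(b)] $\rho_t(x)\asymp\gamma(\Phi_t^{-1}x)$, and hence $ce^{-C|x|^2}\le\rho_t(x)\le Ce^{-c|x|^2}$;
\item[(c)] $\rho_t(x)\asymp\rho_{t'}(x')$ if $|x-x'|\le\jb x^{-1}$ and $|t-t'|\le\jb x^{-2}$;
\item[(d)] $\int|U_t(x|w)|^2\kappa_t(x|w)\,dP(w)\le C\jb x^2\rho_t(x)$ for $1/2\le t<1$.
\end{enumerate}
\end{lemma}

All proofs are in Appendix~\ref{app}.

\subsection{Gaussian Transport Estimates}

We use two published estimates. If $\mu=\phi\gamma$ and $\phi\in L^2(\gamma)$ has Hermite components $\phi_j$, define the Hilbert seminorm $\|\mu\|_{-1}^2=\sum_{j\ge1}\|\phi_j\|_{L^2(\gamma)}^2/j$. It vanishes on multiples of $\gamma$. When $\mu$ is a probability measure, \citet{peyre2018} gives
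\begin{equation}\label{eq:peyre}
W_2(\mu,\gamma)\le2\|\mu\|_{-1}.
\end{equation}
The empirical measure $\gamma_m$ of $m$ standard Gaussian points satisfies
\begin{equation}\label{eq:match}
\E W_2^2(\gamma_m,\gamma)\le Cr(m)^2\qquad(p\le2),
\end{equation}
by \citet{bobkov2019} for $p=1$ and \citet{ledoux2017} for $p=2$.

\section{A Joint Logit Generator for Mixed Data}

\subsection{The Empirical Objective}

Embed the rows as $W_i=(X_i,z_{D_i})$. Superscripts $x$ and $z$ denote the numerical and code coordinates. We use the standard joint loss, with time and noise integrated out:
\begin{equation}\label{eq:loss}
\mathcal L_n(v)=\frac1n\sum_{i=1}^n\int_0^1\E_\xi\big|v_t(tW_i+u\xi)-(W_i-\xi)\big|^2dt.
\end{equation}
Its unrestricted minimizer $\bar v$ is the field \eqref{eq:field} of the empirical law of the $W_i$, a softmax average of $n$ affine fields. Let $\bar\rho_t$ be the corresponding density. The field $\bar v$ is smooth, and it is uniformly Lipschitz for $t$ bounded away from one.

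Let $\bar Y_t$ be the flow of $\bar v$ started from $\gamma$. Let $Y_t=tW_I+u\xi$, with $I$ uniform on $\{1,\dots,n\}$. We write $\Q$ for probability and expectation given the sample. Then
\begin{equation}\label{eq:marg}
\bar Y_t\overset d=Y_t,\qquad\bar v_t(y)=\Q[\dot Y_t\mid Y_t=y].
\end{equation}
By Jensen's inequality $\bar Y$ has finite expected length. Hence $\bar Y_1$ exists and has the empirical law of the rows.

\subsection{The Terminal Layer}

For $j,k\in\mathcal O$ and $t\ge1/2$, put $\ell_{kk}=0$ and
\[
\ell_{kj}(t,z)=\frac{(z/t-z_k)\cdot(z_j-z_k)}{|z_j-z_k|^2},\qquad
M_k=\max_{j\in\mathcal O}\ell_{kj},\qquad
V_k(t)=\{z:M_k(t,z)\le1/3\}.
\]
The sets $V_k(t)$ are disjoint because $\ell_{kj}+\ell_{jk}=1$ for $j\ne k$. Set
\[
u_0=\min\Big\{\frac12,\frac{\Delta}{48\sqrt{\log n}}\Big\},\qquad t_0=1-u_0.
\]
For a cell with count $m=N_k$ define, suppressing the index $k$,
\[
h=m^{-1/(2\alpha+p)},\qquad R=\log m,\qquad H(x)=h(\jb x\wedge R)^9,\qquad\tau(x)=1-H(x).
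\]
Fix a sufficiently large $m_0=m_0(p,\alpha,L)$. For $m\ge m_0$ we require
\begin{equation}\label{eq:small}
R\ge4,\qquad hR^{L+11}\le h^{1/2},
\end{equation}
and that $h$ and $1/R$ lie below finitely many constants arising in the proofs. Note that $H\le hR^9$, that $\Lip(H)\le9hR^8$, and that $H(x)\asymp H(x')$ when $|x-x'|\le C$.

Call cell $k$ \emph{active} if $p\ge3$, $m\ge m_0$ and $hR^9\le u_0$. Its terminal layer is
\[
\Lambda_k=\{(t,x,z):\tau(x)\le t<1,\ z\in V_k(t)\}.
\]
The layer is thicker in the tails, where data are sparse. This is what avoids a logarithmic loss on an unbounded domain.

We next partition each nonempty section $A_t=\{x:\tau(x)\le t\}$. Divide every unit cube $l+[0,1)^p$, $l\in\mathbb Z^p$, into $\lceil1/H(l)\rceil^p$ equal cubes. Call such a cube \emph{full} if it lies in $A_t$. Assign each point of $A_t$ to the full cube containing it, or else to a nearest full cube, breaking ties in a fixed order. The resulting sets are the \emph{blocks}. Since $A_t$ is $\R^p$ or the complement of a ball, each $x\in A_t$ lies in a half-space contained in $A_t$, and so is within $CH(x)$ of a full cube. Thus a block $B$ contains a cube of side at least $cH(x_B)$ centered at some $x_B$, and has diameter at most $CH(x_B)$.

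\subsection{Training}

Let $\mathcal V$ be the affine space of measurable fields with the following form in each layer $\Lambda_k$. The code part is $v_t^z=(z_k-z)/u$. For each $t$ and each block $B$, the numerical part on $B\times V_k(t)$ is a polynomial in $x$ of degree less than $\alpha$. There is no constraint outside the layers. This space depends on the sample only through the counts.

Minimize \eqref{eq:loss} over $\mathcal V$. Outside the layers the minimizer is $\bar v$. On $B\times V_k(t)$ its numerical part is the unique polynomial $\widehat T$ minimizing
\begin{equation}\label{eq:ls}
\sum_{i=1}^n\lambda_i(t)\int_B|T(x)-U_t(x|X_i)|^2\kappa_t(x|X_i)\,dx,
\qquad\lambda_i(t)=\int_{V_k(t)}\kappa_t(z|z_{D_i})\,dz.
\end{equation}
Rows from every cell enter this fit. As is usual for least squares \citep{gyorfi2002}, we truncate the result: $\hat v_t^x(x)$ is the projection of $\widehat T(x)$ onto the centered ball of radius $L(\jb x\wedge R)$.

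\subsection{Sampling and Decoding}

Start from $\gamma$ and follow $\bar Y_t$ until it first enters a layer, or until time one if it never does. Inside $\Lambda_k$ the numerical field jumps between blocks, so we specify how it is integrated. Split the remaining time into $m$ equal steps $[t_i,t_{i+1}]$ and solve $\dot x_t=\hat v_t^x(x_{t_i})$ on each. The code coordinate follows $\dot z=(z_k-z)/u$.

A path that enters $\Lambda_k$ stays there. Indeed, $t-\tau(x_t)$ increases because $LR\Lip(H)\le1/2$, and each $\ell_{kj}$ is a constant multiple of $u/t$ along the path. The numerical displacement in the layer is at most $LhR^{10}\le1$.

Almost every path ends at a point $(\widehat X,z_{\widehat D})$ with $\widehat D\in\mathcal O$, and argmax decoding returns $\widehat D$. We let $\widehat P$ be the law of $(\widehat X,\widehat D)$ under $\Q$.

\section{Stability Analysis for the Joint Flow}

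The two results of this section hold for every sample and every code. They make no assumption on $P^\star$.

\subsection{Stability of the Decoded Label}

\begin{theorem}[Labels freeze before the terminal layer]\label{thm:label}
There is an event $\mathcal G$ with $\Q(\mathcal G^c)\le n^{-6}$ on which $\bar Y_1^z=z_{\widehat D}$ and $\bar Y_t^z\in V_{\widehat D}(t)$ for all $t\in[t_0,1]$. In particular,
\[
TV\big(\widehat\pi,(N_k/n)_k\big)\le n^{-6}.
\]
Moreover, for $t\in[t_0,1)$, the weights in \eqref{eq:ls} satisfy $\lambda_i(t)\ge1/2$ if $D_i=k$ and $\lambda_i(t)\le n^{-17}$ otherwise.
\end{theorem}

The flow thus creates its own margin. Neither $K$ nor the dimension or diameter of the code enters the bound.

\subsection{Stability Conditional on the Label}

Fix an active cell $k$, with $m=N_k$. On $\mathcal G\cap\{\widehat D=k\}$ the path enters $\Lambda_k$ through the surface $t=\tau(x)$, at a numerical position $X^{\rm in}$. The flux through this surface of the straight lines ending at $w$ is
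\[
q(x|w)=\kappa_{\tau(x)}(x|w)\big\{1+\nabla H(x)\cdot U_{\tau(x)}(x|w)\big\}.
\]

\begin{theorem}[Conditional entry law]\label{thm:flux}
The measure $\Q(\mathcal G,\ X^{\rm in}\in\cdot\mid\widehat D=k)$ has mass at least $1-2n^{-5}$. It has a density $\nu$ satisfying, almost everywhere,
\[
\nu(x)\le\frac{1+2n^{-5}}m\sum_{i:D_i=k}|q(x|X_i)|+2n^{-17}\sum_{i:D_i\ne k}|q(x|X_i)|.
\]
\end{theorem}

\section{Minimax Convergence Rates for Mixed Flow Matching}

\subsection{Error at Entry and Error in the Layer}\label{sec:lemmas}

In this subsection Assumption~\ref{ass} holds, the cell $k$ is active, and $\E$ is conditional on $D_1,\dots,D_n$. The symbols $\rho,v,\Phi$ refer to $P=P_k^\star$, and $X\sim P$. Let $S=\{x:\jb x\le R/2\}$ and
\[
g(x|w)=q(x|w)\,\one\{x\in S,\ |x-\tau(x)w|\le RH(x)\},\qquad
\bar g=\frac1m\sum_{i:D_i=k}g(\cdot|X_i).
\]

\begin{lemma}[Truncated flux]\label{lem:g}
For every $w$, the function $g(\cdot|w)$ has integral at most one and support of diameter at most one, and $0\le g(x|w)\le CH(x)^{-p}$. Also $\E g(x|X)\le\frac32\rho_{\tau(x)}(x)$, and
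\[
\E\int\jb x^2|q(x|X)-g(x|X)|\,dx\le Cm^{-5},\qquad
\max_{i\le n}\E\int\jb x^2|q(x|X_i)|\,dx\le C.
\]
\end{lemma}

Put $\Psi(x)=\Phi_{\tau(x)}^{-1}(x)$. The population trajectory through $(\tau(x),x)$ ends at $F(x)=\Phi_1(\Psi(x))$. Let $\widehat F(x)$ be the numerical endpoint of the sampler when it enters $\Lambda_k$ at that point. We compare $\widehat P_k$ and $P$ through the probability measure
\[
\widetilde P=F_\#\bar g+\Big(1-\int\bar g\Big)P,
\]
identifying densities with measures.

\begin{lemma}[Error at entry]\label{lem:entry}
$\E W_2^2(\widetilde P,P)\le Ch^{2-p}/m$.
\end{lemma}

\begin{lemma}[Error in the layer]\label{lem:layer}
$\E\int|\widehat F-F|^2\bar g\le C(h^{2\alpha+2}+h^{2-p}/m)$.
\end{lemma}

Our choice of $h$ makes both terms equal to $r(m)^2$. The regression error is of order $h^\alpha$, and it acts only for a time of order $h$.

\subsection{Main Result: Exact Mixed Fidelity Rate}

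\begin{theorem}[Cellwise rate for joint Flow Matching]\label{thm:main}
Suppose Assumption~\ref{ass} holds, and put $m_\Delta=(\Delta^{-2}\log n)^{2\alpha+p}$. For every $n\ge2$, $K$, $\pi^\star$ and code, the joint generator satisfies
\begin{align}
\E\,TV(\pi^\star,\widehat\pi)&\le2\sum_{k=1}^K\pi_k^\star(1\vee n\pi_k^\star)^{-1/2}\le2\sqrt{K/n},\label{eq:tv}\\
\E W_2^2(P_k^\star,\widehat P_k)&\le Cr(n\pi_k^\star)^2+C\,\one\{p\ge3,\ n\pi_k^\star<2m_\Delta\}\qquad(k\le K).\label{eq:cell}
\end{align}
If $\Delta^2\ge\log n$, in particular for the logit code with $\varepsilon\le e^{-\sqrt{\log n}}$, the indicator term can be dropped and
\[
\E\,\Dmix(P^\star,\widehat P)\le C\sum_{k=1}^K\pi_k^\star\,r(n\pi_k^\star).
\]
The constant depends only on $(p,\alpha,L)$.
\end{theorem}

\begin{theorem}[Lower bound for every imbalance profile]\label{thm:lower}
There is $L_0=L_0(p,\alpha)$ such that for $L\ge L_0$, every $n$, $K$, $\pi^\star$, and all weights $a_k\ge0$,
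\[
\inf_{\widehat P_1,\dots,\widehat P_K}\ \sup_{P_1^\star,\dots,P_K^\star\in\mathcal P(\alpha,L)}
\E\sum_{k=1}^Ka_kW_2(P_k^\star,\widehat P_k)\ge c\sum_{k=1}^Ka_k\,r(n\pi_k^\star).
\]
The infimum is over all estimators, including those that know $\pi^\star$.
\end{theorem}

The \emph{componentwise version} of our generator draws the label from the empirical flow of the code points alone. It then uses the construction with $K=1$ on the rows of that cell, returning the single row if $N_k=1$.

\begin{corollary}[Minimax risks]\label{cor}
Let $L\ge L_0$.
\begin{enumerate}
\item[(i)] For each $\pi^\star$, the minimax risks in $\Dmix$ and $\Dbal$ have orders $\sum_k\pi_k^\star r(n\pi_k^\star)$ and $K^{-1}\sum_kr(n\pi_k^\star)$. The joint generator attains both when $\Delta^2\ge\log n$.
\item[(ii)] Over all $\pi^\star$, the minimax risk in $\Dmix$ has order $r(n/K)$.
\item[(iii)] With any code having $\Delta\ge1$, such as one-hot or scaled logits, the joint generator attains the $\Dmix$ rate in (i) whenever $K\le\sqrt n/(\log n)^{2\alpha+p}$.
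\item[(iv)] The componentwise version attains both rates in (i) for every code, and hence for every $\varepsilon\in(0,1)$.
\end{enumerate}
\end{corollary}

\begin{remark}[Comparison with the earlier bound]
Each term of \eqref{eq:old} improves. The bias $\varepsilon$ disappears, the categorical term becomes parametric, and the conditional exponent increases. For example, take $K=24$, $p=4$ and $\alpha_Z=\alpha=2$. The two powers in \eqref{eq:old} are $n^{-1/14}$ and $n^{-2/9}$, and they become $n^{-1/2}$ and $n^{-3/8}$.
\end{remark}

\begin{remark}[One or two numerical columns]
For $p\le2$ no cell is active and the generator resamples the data. The content of the result is then the lower bound: however smooth the velocity, no estimator removes the logarithmic factors in \eqref{eq:match}. For the Gaussian empirical measure itself, their necessity is due to \citet{bobkov2019} and \citet{talagrand2018}.
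\end{remark}

\section{Discussion}

A single flow on the embedded row can learn each cell as accurately as an estimator devoted to that cell, however small its mass.

\medskip
\noindent\textit{Role of the logit scale.}
The code enters only through its separation. Labels are frozen once the noise level is of order $\Delta/\sqrt{\log n}$, whereas a cell with $m$ rows needs regularization from noise level $m^{-1/(2\alpha+p)}$ onward. Unscaled logits with small $\varepsilon$ put these events in the right order for every cell. Multiplying a one-hot code by $\sqrt{\log n}$ has the same effect. At unit scale, our argument leaves open the rate in cells of polylogarithmic size.

\medskip
\noindent\textit{Limitations and future directions.}
The upper bound concerns the space $\mathcal V$, which is unrestricted outside the layers. It does not cover an arbitrary finite-dimensional sieve or a trained network. The loss is integrated over time and noise, as in \citet{fukumizu2024} and \citet{kunkel2025}, and the flow before the layer is solved exactly. The construction uses $\alpha$ and $L$, and its constants, especially $m_0$, are too large to guide practical tuning. Adaptation to unknown smoothness and the sharing of information between related cells remain open.

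\appendix
\section{Supplemental Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:pop}}

We have $|v_t(x)|\le L\jb x$, so the flow extends to $t=1$. Gronwall's inequality, forward and backward in time, gives the Lipschitz bounds and (a). Letting $t\to1$ gives $(\Phi_1)_\#\gamma=P$. Change of variables gives (b), for a suitable version of $\rho_1$. In (c), the points $\Phi_t^{-1}x$ and $\Phi_{t'}^{-1}x'$ have norm at most $C\jb x$ and are at distance at most $C/\jb x$. Their Gaussian densities are therefore comparable.

For (d), condition on $tW+u\xi=x$. Then $U_t(x|W)=(x-\xi)/t$, and by (b) the conditional density of $\xi$ is
\[
\gamma(\xi)\,t^{-p}\rho_1\big((x-u\xi)/t\big)/\rho_t(x)\le Ce^{C|x|^2}\gamma(\xi).
\]
By Jensen's inequality, $\E[|\xi|^2\mid x]\le4\log\E[e^{|\xi|^2/4}\mid x]\le C\jb x^2$.\qed

\subsection{Proof of Theorem~\ref{thm:label}}

The case $|\mathcal O|=1$ is trivial. Otherwise fix $k\in\mathcal O$. For $j\in\mathcal O\setminus\{k\}$, the variable $G_j=\xi^z\cdot(z_j-z_k)/|z_j-z_k|$ is standard normal, and
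\begin{equation}\label{eq:line}
\ell_{kj}(t,Y_t^z)=\ell_{kj}(1,z_{D_I})+\frac ut\,\frac{G_j}{|z_j-z_k|}.
\end{equation}
The event $\mathcal B=\{\max_j|G_j|\ge6\sqrt{\log n}\}$ is independent of $I$ and has probability at most $n^{-17}$, since $|\mathcal O|\le n$. Off $\mathcal B$, and for $t\ge t_0$, the value $M_k(t,Y_t^z)$ differs by less than $1/4$ from $M_k(1,z_{D_I})$. The latter is $0$ if $D_I=k$ and at least $1$ otherwise. This proves the bounds on $\lambda_i$. It also shows that $M_k(t,Y_t^z)\in[1/4,1/2]$ only on $\mathcal B$.

Let $\chi(s)=(1-12|s-1/3|)_+$. The absolutely continuous function $t\mapsto\chi(M_k(t,\bar Y_t^z))$ vanishes at $t=1$. If $M_k(t,\bar Y_t^z)=1/3$ for some $t\in[t_0,1]$, the variation of this function is at least one. The probability of that event is thus at most
\[
12\int_{t_0}^1\sum_{j\in\mathcal O\setminus\{k\}}
\Q\Big[\one\{M_k(t,\bar Y_t^z)\in[\tfrac14,\tfrac12]\}\,\Big|\frac d{dt}\ell_{kj}(t,\bar Y_t^z)\Big|\Big]dt.
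\]
The derivative is affine in the velocity. By \eqref{eq:marg} and conditional Jensen, replacing $\bar Y$ by $Y$ can only increase the expectation. Along $Y$ the derivative is at most $4|G_j|/\Delta$ in absolute value, by \eqref{eq:line}. Cauchy--Schwarz then bounds the display by
\[
48u_0\Delta^{-1}n\cdot n^{-17/2}\le n^{-15/2}(\log n)^{-1/2}\le n^{-7}.
\]

Let $\mathcal G$ be the event that no $M_k(t,\bar Y_t^z)$, $k\in\mathcal O$, equals $1/3$ on $[t_0,1]$. Then $\Q(\mathcal G^c)\le n^{-6}$. On $\mathcal G$, a path with $\bar Y_1^z=z_k$ lies in $V_k(t)$ throughout $[t_0,1]$, by continuity. It can enter no layer other than $\Lambda_k$, so $\widehat D=k$. Finally, $\Q(\bar Y_1^z=z_k)=N_k/n$.\qed

\subsection{Proof of Theorem~\ref{thm:flux}}

Let $\bar\Phi$ be the flow map of $\bar v$. For $y=(x,z)$ put $\bar\Psi(y)=\bar\Phi_{\tau(x)}^{-1}(y)$. This map is locally Lipschitz because $\tau\le1-h$. Since $\partial_t\bar\Phi_t^{-1}=-(D\bar\Phi_t^{-1})\bar v_t$, almost everywhere
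\[
D\bar\Psi=(D\bar\Phi_\tau^{-1})\big\{I+\bar v_\tau(\nabla H,0)^\top\big\}.
\]
Taking determinants and using $(\bar\Phi_t)_\#\gamma=\bar\rho_t$ gives
\begin{equation}\label{eq:jac}
\gamma(\bar\Psi)\det D\bar\Psi=\bar\rho_\tau\,(1+\nabla H\cdot\bar v_\tau^x)
=\frac1n\sum_{i=1}^nq(x|X_i)\,\kappa_{\tau(x)}(z|z_{D_i}).
\end{equation}
Let $A\subset\R^p$ be Borel. On $\mathcal G\cap\{\widehat D=k,\ X^{\rm in}\in A\}$, the starting point $\bar Y_0$ lies in the image under $\bar\Psi$ of $\{(x,z):x\in A,\ z\in V_k(\tau(x))\}$. By the area formula, the Gaussian measure of this image is at most
\[
\frac1n\sum_{i=1}^n\int_A\lambda_i(\tau(x))\,|q(x|X_i)|\,dx.
\]
Divide by $\widehat\pi_k\ge(1-n^{-5})m/n$ and use the bounds on $\lambda_i$. The missing mass is at most $n^{-6}/\widehat\pi_k\le2n^{-5}$.\qed

\subsection{Proof of Lemma~\ref{lem:g}}

Write $U=U_{\tau(x)}(x|w)$ and $\xi(x)=(x-\tau(x)w)/H(x)=w-U$. Then $U=(x-\xi)/\tau$. On the truncation set we therefore have $|U|\le3R$, $|x-w|\le3RH(x)\le1/2$, and $|U|\Lip(H)\le1/2$. This gives the claim about the support. It also gives $0\le g\le\frac32\kappa_\tau$, and hence the pointwise bounds.

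Differentiation gives $D\xi=H^{-1}(I+U\nabla H^\top)$, so $q=\gamma(\xi)\det D\xi$. If two points of the truncation set have the same $\xi$, they have the same $U$, and
\[
|x-x'|=|H(x)-H(x')|\,|U|\le|x-x'|/2.
\]
Thus $\xi$ is injective on that set, and $\int g\le1$.

Lemma~\ref{lem:pop}(b,d), applied to $P_{D_i}^\star$, gives $\E|q(x|X_i)|\le C\jb xe^{-c|x|^2}$ for every $i$. This proves the last claim. It also bounds the part of the integral of $\jb x^2\E|q-g|$ outside $S$ by $Ce^{-cR^2}$. For $x\in S$, change variables from $w$ to $\xi$ and use $\rho_1\le C$:
\[
\E|q(x|X)-g(x|X)|\le C\int_{|\xi|>R}(R+|\xi|)\gamma(\xi)\,d\xi\le Ce^{-cR^2}.
\]
Since $R=\log m$, we have $R^{p+2}e^{-cR^2}\le Cm^{-5}$.\qed

\subsection{Proof of Lemma~\ref{lem:entry}}

We adapt the negative Sobolev method for smoothed empirical measures \citep{ambrosio2019,ledoux2017,divol2022}. By Lemma~\ref{lem:pop}(a), for $x,x'\in S$,
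\begin{equation}\label{eq:bilip}
|\Psi(x)-\Psi(x')|\ge\{e^{-L}-CR\Lip(H)\}|x-x'|\ge c|x-x'|.
\end{equation}
A population trajectory started at $|\xi|\le cR$ stays in $S$ and crosses the surface $t=\tau(x)$. Hence $\gamma(\Psi(S))\ge1-Cm^{-5}$. The calculation \eqref{eq:jac} for the population flow gives
\[
J(x):=\E q(x|X)=\rho_{\tau(x)}(x)\{1+\nabla H(x)\cdot v_{\tau(x)}(x)\}=\gamma(\Psi(x))\det D\Psi(x).
\]
Thus $J\ge\rho_\tau/2$ on $S$, and $\Psi_\#(\one_SJ)=\one_{\Psi(S)}\gamma$.

Put $\mu_w=\Psi_\#g(\cdot|w)$ and $\mu=\Psi_\#\bar g$. The law $\widetilde P$ is the image under $\Phi_1$ of $\mu+(1-\int\bar g)\gamma$. By \eqref{eq:peyre} and independence,
\[
\E W_2^2(\widetilde P,P)\le C\,\E\|\mu\|_{-1}^2\le C\|\E\mu\|_{-1}^2+\frac Cm\E\|\mu_X\|_{-1}^2.
\]
By Lemma~\ref{lem:g}, the density of $\E\mu$ with respect to $\gamma$ lies in $[0,3]$ and is within $Cm^{-5}$ of $1$ in $L^1(\gamma)$. Therefore $\|\E\mu\|_{-1}^2\le Cm^{-5}$.

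For the second term we use the Mehler kernel, which multiplies the $j$th Hermite component by $s^j$:
\[
\mathcal M_s(\xi,\xi')=(1-s^2)^{-p/2}\exp\Big\{-\frac{s|\xi-\xi'|^2}{2(1-s^2)}+\frac{s(|\xi|^2+|\xi'|^2)}{2(1+s)}\Big\}.
\]
Since $1/j\le2\int_0^1s^jds$ for $j\ge1$, we have $\|\mu_w\|_{-1}^2\le2\int_0^1\iint\mathcal M_s\,d\mu_w\,d\mu_w\,ds$. For $p\ge3$, the bound $s/(1+s)\le1/2$ and the arithmetic--geometric mean inequality give
\[
\int_0^1\mathcal M_s(\xi,\xi')\,ds\le C\big(1+|\xi-\xi'|^{2-p}\big)\Big(\frac1{\gamma(\xi)}+\frac1{\gamma(\xi')}\Big).
\]
By symmetry and \eqref{eq:bilip},
\[
\|\mu_w\|_{-1}^2\le C\int\frac{g(x|w)}{\gamma(\Psi(x))}\int\big(1+|x-x'|^{2-p}\big)g(x'|w)\,dx'\,dx.
\]
Split the inner integral at $|x-x'|=H(x)$. Use $g\le CH(x)^{-p}$ on the near part and $\int g\le1$ on the far part. Both parts are at most $CH(x)^{2-p}$. Since $\E g(x|X)\le C\gamma(\Psi(x))$ by Lemma~\ref{lem:pop}(b), we obtain
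\[
\E\|\mu_X\|_{-1}^2\le Ch^{2-p}\int_{\R^p}\jb x^{-9(p-2)}dx\le Ch^{2-p}.\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:layer}}

Fix $x_0\in S$ and abbreviate $H_0=H(x_0)$, $s=\jb{x_0}$ and $\rho_*=\rho_{\tau(x_0)}(x_0)$. A path entering at $x_0$ has speed at most $2Ls$, so it stays within $2LsH_0$ of $x_0$. For $t\in[\tau(x_0),1)$ let
\[
e_t=\sup\{|\hat v_t^x(x)-v_t(x)|:x\in A_t,\ |x-x_0|\le2LsH_0\}.
\]
Truncation gives $e_t\le Cs$. At most $Cs^p$ blocks meet the ball in this definition. By \eqref{eq:small} and Lemma~\ref{lem:pop}(c), on all of them $H\asymp H_0$, $\rho_t\asymp\rho_*$ and $\jb x\le R$. The last fact ensures that truncation does not increase the error.

\medskip
\noindent\textit{One block.}
Let $B$ be one of these blocks, and put $N=m\int_B\rho_t\asymp m\rho_*H_0^p$. We claim that
\begin{equation}\label{eq:block}
\E\sup_B|\hat v_t^x-v_t|^2\le C(s^{2L}H_0^{2\alpha}+s^2/N).
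\end{equation}
For $N\le1$ this follows from truncation, so let $N>1$. Assumption~\ref{ass} gives a polynomial $T_0$ with $|v_t-T_0|\le Cs^LH_0^\alpha$ on $B$. By \eqref{eq:small}, $|T_0|\le Cs$ there. Let $\phi$ be the vector of monomials of degree less than $\alpha$ in $(x-x_B)/H_0$; it is bounded on $B$. Define
\[
\Gamma_i=\int_B\phi\phi^\top\kappa_t(x|X_i)\,dx,\qquad
b_i=\int_B\phi\,\{U_t(x|X_i)-T_0(x)\}^\top\kappa_t(x|X_i)\,dx.
\]
The normal equations of \eqref{eq:ls} give $(\widehat T-T_0)^\top=\phi^\top\Gamma^{-1}b$, where $\Gamma=\sum_i\lambda_i\Gamma_i$ and $b=\sum_i\lambda_ib_i$. The weights are deterministic given the labels.

Suppose $D_i=k$. Because $B$ contains a cube of side $cH_0$, we have $\E\Gamma_i\succeq c(N/m)I$. Also $\|\E b_i\|\le Cs^LH_0^\alpha N/m$. Jensen's inequality for the density $\kappa_t(\cdot|X_i)$, together with Lemma~\ref{lem:pop}(d), gives
\[
\E\|\Gamma_i\|^2\le CN/m,\qquad\E\|b_i\|^2\le Cs^2N/m
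\]
in Frobenius norm. If $D_i\ne k$, then $\Gamma_i\succeq0$, $\E\|b_i\|^2\le Cs^2$ and $\lambda_i\le n^{-17}$. By independence and Chebyshev's inequality,
\[
\E\|b\|^2\le C(N^2s^{2L}H_0^{2\alpha}+Ns^2),\qquad\mathbb P(\Gamma\not\succeq cNI)\le C/N.
\]
When $\Gamma\succeq cNI$ we have $\sup_B|\widehat T-T_0|\le C\|b\|/N$. Otherwise the truncated error is at most $Cs$. This proves \eqref{eq:block}.

\medskip
\noindent\textit{One trajectory.}
Freezing the spatial argument during a step changes $v_t$ by at most $CsH_0/m$. This is at most $CsH_0^\alpha$, since $1/m\le h^\alpha$. Gronwall's inequality for the \emph{population} numerical field gives
\[
|\widehat F(x_0)-F(x_0)|\le e^L\int_{\tau(x_0)}^1(e_t+CsH_0^\alpha)\,dt.
\]
Let $\mathcal E$ be the square of the left side. Summing \eqref{eq:block} over the blocks yields
\[
\mathcal E\le Cs^2H_0^2,\qquad
\E\mathcal E\le Cs^pH_0^2\Big(s^{2L}H_0^{2\alpha}+\frac{s^2}{m\rho_*H_0^p}\Big).
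\]

\medskip
\noindent\textit{Averaging over the entry point.}
The variables $\bar g(x_0)$ and $\mathcal E$ depend on the same data. To separate them, put $g_0=\E\bar g(x_0)>0$ and use the elementary inequality
\[
\bar g(x_0)\le2g_0+(\bar g(x_0)-g_0)^2/g_0.
\]
By Lemma~\ref{lem:g}, $g_0\le C\rho_*$ and $\operatorname{Var}\bar g(x_0)\le Cg_0/(mH_0^p)$. Therefore
\[
\E[\bar g(x_0)\mathcal E]\le C\rho_*s^{p+2L}H_0^{2\alpha+2}+Cs^{p+2}H_0^{2-p}/m.
\]
Now integrate over $x_0\in S$, where $H_0=hs^9$. The first term gives $Ch^{2\alpha+2}$ by Lemma~\ref{lem:pop}(b). The second gives $Ch^{2-p}/m$, because $p+2-9(p-2)<-p$ for $p\ge3$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first condition on the labels and write $m=N_k$ and $P=P_k^\star$. Since
\[
|\widehat X|\le1+|\bar Y_0^x|+\int_0^1|\bar v_t^x(\bar Y_t)|\,dt,
\]
equation \eqref{eq:marg} and Lemma~\ref{lem:pop}(b) give $\E\Q|\widehat X|^4\le C$. The same holds for $\bar Y_1^x$. By Cauchy--Schwarz,
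\begin{equation}\label{eq:bad}
\E\Q\big[(|\widehat X|^2+|\bar Y_1^x|^2)\one_{\mathcal G^c}\big]\le Cn^{-3}.
\end{equation}
We will couple two probability measures by first coupling submeasures of equal mass. The remainders can then be coupled at a cost of at most twice the sum of their second moments.

\medskip
\noindent\textit{Active cells.}
Put $\nu'=\nu\wedge\bar g$. Theorem~\ref{thm:flux} and Lemma~\ref{lem:g} give
\[
\E\int\jb x^2(\nu-\nu')\le Cm^{-5},\qquad\E\Big(1-\int\nu'\Big)\le Cm^{-5}.
\]
We have $\widehat F_\#\nu'\le\widehat P_k$ and $F_\#\nu'\le\widetilde P$. Couple these two parts through their common entry point. Since $|\widehat F(x)|\le\jb x$ and $\widehat\pi_k\ge1/(2n)$, equation \eqref{eq:bad} bounds the expected second moment of the remainder of $\widehat P_k$ by $C(m^{-5}+n^{-2})$. Since $|F|\le CR$ on $S$, the corresponding bound for $\widetilde P$ is $CR^2m^{-5}$. Hence
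\[
\E W_2^2(\widehat P_k,\widetilde P)\le\E\int|\widehat F-F|^2\bar g+Cm^{-2}.
\]
Lemmas~\ref{lem:entry} and~\ref{lem:layer} now give $\E W_2^2(\widehat P_k,P)\le Cr(m)^2$.

\medskip
\noindent\textit{Inactive cells.}
If $m=0$, then $W_2(\widehat P_k,P)=W_2(\gamma,P)\le C$. Otherwise let $P_m$ be the empirical law of the numerical values in the cell, and let
\[
\omega=\Q(\mathcal G,\ \widehat D=k,\ \widehat X\in\cdot).
\]
On this event no layer is entered, so $\widehat X=\bar Y_1^x$. Both $\widehat\pi_k\widehat P_k$ and $(m/n)P_m$ thus equal $\omega$ plus a contribution from $\mathcal G^c$. Leave the common part $\omega/\max(\widehat\pi_k,m/n)$ of $\widehat P_k$ and $P_m$ in place. From $|1/\widehat\pi_k-n/m|\le2n^{-4}$ and \eqref{eq:bad}, we get $\E W_2^2(\widehat P_k,P_m)\le Cn^{-2}$. In addition,
\[
\E W_2^2(P_m,P)\le e^{2L}\,\E W_2^2(\gamma_m,\gamma).
\]
So $\E W_2^2(\widehat P_k,P)\le C$ in all cases. It is at most $Cr(m)^2$ if $m<m_0$, and also if $p\le2$, by \eqref{eq:match}.

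\medskip
\noindent\textit{Random counts.}
For $m\ge m_0$, \eqref{eq:small} gives $hR^9\le h^{1/2}/48$. This is at most $u_0$ when $m\ge m_\Delta$. Thus the conditional squared risk is always bounded, and it is at most $Cr(N_k)^2$ unless $p\ge3$ and $m_0\le N_k<m_\Delta$.

The function $r$ is nonincreasing, $\sqrt m\,r(m)$ is nondecreasing, and $(1\vee m)^{-1/2}\le4r(m)$. Chernoff's bound gives
\[
\mathbb P(N_k<n\pi_k^\star/2)\le e^{-n\pi_k^\star/8}\le Cr(n\pi_k^\star)^2,
\]
and \eqref{eq:cell} follows. If $\Delta^2\ge\log n$, then $m_\Delta\le1$, so the indicator is at most $Cr(n\pi_k^\star)^2$.

Finally, $\E|N_k/n-\pi_k^\star|\le\min\{2\pi_k^\star,\sqrt{\pi_k^\star/n}\}$ and $n^{-6}\le\sum_k\pi_k^\star(1\vee n\pi_k^\star)^{-1/2}$. Theorem~\ref{thm:label} and Cauchy--Schwarz now give \eqref{eq:tv}. Adding the categorical and conditional terms bounds $\Dmix$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

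We use Assouad's method with wavelet perturbations, as do \citet{nilesweed2022}. Here the perturbations must have regular velocities, and for $p\le2$ they must range over many scales and into the Gaussian tail.

\medskip
\noindent\textit{Admissible perturbations.}
Let $\|\cdot\|_{C^\alpha}$ be the H\"older norm on $\R^p$, including the supremum norm. For integer $\alpha$ it requires Lipschitz derivatives of order $\alpha-1$. Suppose $\|\theta\|_{C^\alpha}\le1/2$ and $\int\theta\,d\gamma=0$. Gaussian conditioning shows that $(1+\theta)\gamma$ has velocity
\[
v_t(x)=\frac{t-u}{\sigma^2}x+\frac1\sigma\,
\frac{\E[\zeta\,\theta(tx/\sigma^2+u\zeta/\sigma)]}{1+\E\theta(tx/\sigma^2+u\zeta/\sigma)},
\qquad\sigma^2=t^2+u^2\in[\tfrac12,1],\quad\zeta\sim\gamma.
\]
The numerator and denominator have bounded $C^\alpha$ norms in $x$, and the denominator is at least $1/2$. Hence $(1+\theta)\gamma\in\mathcal P(\alpha,L_0)$ for some $L_0(p,\alpha)$.

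\medskip
\noindent\textit{A dual inequality.}
For probability densities $f,f'\le2\gamma$ and $\varphi\in C_c^1(\R^p)$,
\begin{equation}\label{eq:dual}
\Big|\int\varphi(f-f')\Big|\le\sqrt2\,\|\nabla\varphi\|_{L^2(\gamma)}W_2(f,f').
\end{equation}
This is the Gaussian form of an argument of \citet{loeper2006}. Let $T$ be the optimal map, $T_s=(1-s)\mathrm{id}+sT$, and $f_s=(T_s)_\#f$. The Monge--Amp\`ere identities \citep{mccann1997} and the log-concavity of the determinant and of $\gamma$ give
\[
f_s(T_sx)\le f(x)^{1-s}f'(Tx)^s\le2\gamma(T_sx).
\]
Differentiate $\int\varphi f_s$ in $s$ and apply Cauchy--Schwarz to obtain \eqref{eq:dual}.

\medskip
\noindent\textit{A hypercube for one cell.}
Take a compactly supported, mean-zero tensor wavelet $\psi\in C^{\lceil\alpha\rceil+1}$. The functions $\psi_\lambda=2^{jp/2}\psi(2^j\cdot-l)$, with $\lambda=(j,l)$ and $j\ge0$, are orthonormal. They satisfy $\|\nabla\sum c_\lambda\psi_\lambda\|_2^2\le C\sum4^jc_\lambda^2$ \citep{meyer1992}.

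Let $m=n\pi_k^\star\vee m_1$, with $m_1$ a large constant, and put $b=\frac12\sqrt{\log m}$. Choose disjoint boxes and a finite set $\mathcal I$ of wavelets, each supported in one box, as follows.
\begin{itemize}
\item If $p\ge3$, use the box $[0,1]^p$ and all wavelets inside it at one level with $2^j\asymp m^{1/(2\alpha+p)}$.
\item If $p=2$, use $\lfloor b^2\rfloor^2$ boxes of side $1/b$ in $[0,b]^2$, and all wavelets inside them with $Cb\le2^j\le m^{1/(4\alpha+4)}$. The number of levels is of order $\log m$, and level $j$ has of order $b^24^j$ wavelets.
\item If $p=1$, then for each integer $i$ with $1\le2^i\le b$, cut $[2^i,2^{i+1}]$ into $4^i$ equal boxes. Put one wavelet with $2^j\asymp2^i$ in each.
\end{itemize}
The sum $A=\sum_{\lambda\in\mathcal I}4^{-j}$ has order $m^{(p-2)/(2\alpha+p)}$, $(\log m)^2$ and $\log\log m$, respectively. In every case $A/m\asymp r(m)^2\asymp r(n\pi_k^\star)^2$.

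On each box, $\gamma$ varies by a bounded factor. Let $\gamma_\lambda$ be its value at the center of the box containing $\psi_\lambda$. For $\omega\in\{\pm1\}^{\mathcal I}$ and a small constant $\delta$, put
\[
f_\omega=\gamma+\frac\delta{\sqrt m}\sum_{\lambda\in\mathcal I}\omega_\lambda\gamma_\lambda^{1/2}\psi_\lambda.
\]
Each derivative of $1/\gamma$ costs a factor $C\jb x$, which is at most $C2^j$ on the support of $\psi_\lambda$. Supports at a given level have bounded overlap. Summing over levels up to the largest one, $j_*$, gives
\[
\|f_\omega/\gamma-1\|_{C^\alpha}\le C\delta m^{-1/2}\,2^{j_*(\alpha+p/2)}\max_\lambda\gamma_\lambda^{-1/2}\le C\delta.
\]
For $p\ge3$ the last step is the choice of level. For $p\le2$, each of the last two factors is at most $Cm^{1/4}$. So $f_\omega\in\mathcal P(\alpha,L_0)$ when $\delta$ is small.

Let $d(\omega,\omega')=\sum_{\omega_\lambda\ne\omega'_\lambda}4^{-j}$ and
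\[
\varphi=\sum_{\omega_\lambda\ne\omega'_\lambda}\omega_\lambda4^{-j}\gamma_\lambda^{-1/2}\psi_\lambda.
\]
Orthonormality gives $\int\varphi(f_\omega-f_{\omega'})=2\delta d(\omega,\omega')/\sqrt m$. The gradient inequality, applied box by box, gives $\|\nabla\varphi\|_{L^2(\gamma)}^2\le Cd(\omega,\omega')$. By \eqref{eq:dual} and $d\le A$,
\begin{equation}\label{eq:sep}
W_2(f_\omega,f_{\omega'})\ge c\delta\sqrt{d(\omega,\omega')/m}\ge c\delta\,d(\omega,\omega')/\sqrt{Am}.
\end{equation}

\medskip
\noindent\textit{Testing.}
Give all cells independent uniform signs. Flipping one sign in cell $k$ changes the law of a row by a $\chi^2$ divergence of at most $C\delta^2\pi_k^\star/m\le C\delta^2/n$. For small $\delta$, the two laws of the sample are within $1/2$ in total variation. Any estimate of that sign is therefore wrong with probability at least $1/4$ under the prior.

Given $\widehat P_k$, choose $\hat\omega$ to minimize $W_2(\widehat P_k,f_{\hat\omega})$. Then $W_2(\widehat P_k,f_\omega)\ge W_2(f_{\hat\omega},f_\omega)/2$ and $\E d(\hat\omega,\omega)\ge A/4$. By \eqref{eq:sep}, the Bayes risk in cell $k$ is at least $c\sqrt{A/m}\ge c\,r(n\pi_k^\star)$. The same prior serves every cell, so these bounds can be summed with weights $a_k$.\qed

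\subsection{Proof of Corollary~\ref{cor}}

For (i), combine Theorems~\ref{thm:main} and~\ref{thm:lower}. In the case of $\Dbal$, Chebyshev's sum inequality bounds the middle expression in \eqref{eq:tv} by $2K^{-1}\sum_k(1\vee n\pi_k^\star)^{-1/2}$.

For (ii), the monotonicity properties of $r$ give $r(n\pi_k^\star)\le r(n/K)\{1+(K\pi_k^\star)^{-1/2}\}$. Hence $\sum_k\pi_k^\star r(n\pi_k^\star)\le2r(n/K)$. Uniform masses give the lower bound.

For (iii), the cells in which the indicator in \eqref{eq:cell} is nonzero have total mass at most
\[
2K(\log n)^{2\alpha+p}/n\le2n^{-1/2}\le C\sum_k\pi_k^\star r(n\pi_k^\star).
\]

For (iv), the label flow has terminal masses exactly $N_k/n$. Each numerical flow has $\Delta=\infty$, so Appendix~\ref{app:main} bounds its conditional squared risk by $Cr(N_k)^2$. Averaging over the counts as before completes the proof.\qed

\end{document}
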